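\documentclass{amsart}
\usepackage{amsmath,amsthm,amssymb,mathtools}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{exam}[thm]{Example}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\x}{\mathbf{x}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\RR}{\mathbb{R}}

\begin{document}

\title[Least Chebyshev polynomials by squaring]
{Least multivariate Chebyshev polynomials from a single squaring identity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Dressler, Foucart, Joldes, de Klerk, Lasserre and Xu found a polynomial of least
uniform norm on any diagonally-determined set, among those whose coefficients of
top degree $n$ add up to $1$. Their proof quotes Chebyshev's theorem, which is
the one-dimensional case of the statement and carries its difficulty. We give a
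self-contained proof in which the lower bound is read off from the identity
$q(2t^2-1)=p(t)^2+p(-t)^2-1$. It uses no extremal points, sign changes,
quadrature or complex analysis, and the lower bound is obtained without knowing
the minimizer.
\end{abstract}

\maketitle

\section{Introduction}

A theorem of Chebyshev says that a real polynomial of degree $n\ge1$ that is
bounded by $1$ in absolute value on $[-1,1]$ has leading coefficient at most
$2^{n-1}$. This value is reached by the polynomial $T_n$ defined through
$T_n(\cos\theta)=\cos n\theta$. Indeed, $T_0=1$, $T_1(t)=t$, and the addition
formula for the cosine gives $T_{k+1}(t)=2tT_k(t)-T_{k-1}(t)$, so that
\begin{equation}\label{eq:Tn}
 T_n(t)=2^{n-1}t^n+\text{terms of lower degree},
 \qquad |T_n|\le1\ \text{ on }[-1,1].
\end{equation}
The substance of the theorem is that no polynomial does better. This is usually
deduced from the alternation of $T_n$ at its $n+1$ extremal points; see
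\cite[Theorem 2.1]{Riv}.

The theorem has several multivariate versions. Visser \cite{V46} bounded the
leading homogeneous part of a polynomial by its norm on the cube. Rivlin and
Shapiro \cite{RS} reduced a growth problem on convex bodies to one variable by
means of a chord joining two parallel supporting hyperplanes. R\'ev\'esz and
Sarantopoulos \cite{ReS} found the sharp bound for the leading homogeneous part,
in any given direction, of a polynomial bounded on a convex body; see also
\cite[Theorem 2.2]{Rev}. More recently, Dressler, Foucart, Joldes, de Klerk,
Lasserre and Xu \cite{DFJKLX} posed the following problem, and solved it for a
class of sets that need be neither convex nor bounded.

\begin{defn}
For $n\ge1$, let $\Pi_n^*$ be the set of real polynomials in
$\x=(x_1,\ldots,x_d)$ of total degree $n$ in which the coefficients of the
monomials of degree $n$ add up to $1$. Given $\Omega\subset\RR^d$, put
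$\|P\|_\Omega\coloneqq\sup_{\x\in\Omega}|P(\x)|$, possibly infinite. A
\emph{least Chebyshev polynomial} of degree $n$ on $\Omega$ is an element of
$\Pi_n^*$ for which this quantity is smallest.
\end{defn}

\subsection*{Contribution}
We give a simpler proof of the main result of \cite{DFJKLX}, restated as
Theorem~\ref{thm:main} below. For $d=1$ this result is Chebyshev's theorem, so
every complete proof of it includes a proof of the latter. In \cite{DFJKLX} that
part is quoted from \cite{Riv}, and it is the part that we simplify. The passage
from one variable to $d$ variables is that of \cite{DFJKLX}, in shortened form.

The idea is as follows. If $p$ has degree $n$ and is bounded by $1$ on $[-1,1]$,
then the same is true of the polynomial $q$ given by
\[
 q(2t^2-1)=p(t)^2+p(-t)^2-1 .
\]
Passing from $p$ to $q$ squares the ratio of the leading coefficient to
$2^{n-1}$. Hence the largest value of this ratio cannot exceed $1$.

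The two operations combined here are well known. One is the map
$p\mapsto2p^2-1$, which takes $T_n$ to $T_{2n}$. The other is averaging over the
preimages of a point under a polynomial, a standard tool for Chebyshev
polynomials of inverse images and Julia sets; cf.\ \cite{KB}. Improving an
estimate by applying it to a power is also an old device, often called the tensor
power trick. We are not aware of an earlier proof of Chebyshev's theorem that
combines them in this way.

\subsection*{Organization of this paper}
Section~\ref{sec:sets} recalls the sets in question. The proof is in
Section~\ref{sec:least}, and Section~\ref{sec:conclusion} compares it with the
earlier ones.

\section{Diagonally-determined sets}\label{sec:sets}

Write $\one=(1,\ldots,1)\in\RR^d$, and let $\langle\cdot,\cdot\rangle$ be the
Euclidean inner product. The following notion is due to \cite{DFJKLX}.

\begin{defn}\label{def:dd}
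A set $\Omega\subset\RR^d$ is \emph{diagonally-determined}, with diagonal $[a,b]$
and vector $\bv\in\RR^d$, if
\begin{enumerate}
\item $\{t\in\RR: t\one\in\Omega\}=[a,b]$, and
\item $\langle\bv,\one\rangle=1$, and $a\le\langle\bv,\x\rangle\le b$ whenever
$\x\in\Omega$.
\end{enumerate}
\end{defn}

Thus $\Omega$ contains the segment from $a\one$ to $b\one$, and lies between two
parallel hyperplanes through its endpoints. Nothing else is assumed about
$\Omega$.

\begin{exam}\label{ex:ball}
By the Cauchy--Schwarz inequality, the closed Euclidean unit ball satisfies
Definition~\ref{def:dd} with $[a,b]=[-d^{-1/2},d^{-1/2}]$ and $\bv=\one/d$.
\end{exam}

\section{Least Chebyshev polynomials by squaring}\label{sec:least}

Fix $n\ge1$. Let $\Pi_n$ be the space of real univariate polynomials of degree at
most $n$, and let $\ell(p)$ be the coefficient of $t^n$ in $p\in\Pi_n$. We begin
with Chebyshev's inequality.

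\begin{lem}\label{lem:square}
Every $p\in\Pi_n$ satisfies $\ell(p)\le2^{n-1}\|p\|_{[-1,1]}$.
\end{lem}

\begin{proof}
The unit ball $B=\{p\in\Pi_n:\|p\|_{[-1,1]}\le1\}$ is compact, because $\Pi_n$ is
finite-dimensional. Choose $p\in B$ with $K\coloneqq\ell(p)$ as large as
possible. By homogeneity, it suffices to show that $K\le2^{n-1}$.

An even polynomial is a polynomial in $t^2$, and hence in $2t^2-1$. So there is a
$q\in\Pi_n$ with
\begin{equation}\label{eq:square}
 q(2t^2-1)=p(t)^2+p(-t)^2-1 .
\end{equation}
As $t$ runs through $[-1,1]$, the number $2t^2-1$ covers $[-1,1]$ and the
right-hand side stays in $[-1,1]$. Thus $q\in B$. Comparing the coefficients of
$t^{2n}$ in \eqref{eq:square} gives $2K^2=2^n\ell(q)\le2^nK$, and therefore
$K\le2^{n-1}$.
\end{proof}

We can now prove the main result. Its second formula presupposes $a<b$; the
trivial case $a=b$ is covered by Remark~\ref{rem:degenerate}.

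\begin{thm}[{\cite[Theorem 3.1]{DFJKLX}}]\label{thm:main}
If $\Omega\subset\RR^d$ is diagonally-determined with diagonal $[a,b]$ and vector
$\bv$, then
\begin{equation}\label{eq:value}
 \inf_{P\in\Pi_n^*}\|P\|_\Omega=\left(\frac{b-a}{2}\right)^n\frac1{2^{n-1}},
\end{equation}
and a least Chebyshev polynomial of degree $n$ on $\Omega$ is
\begin{equation}\label{eq:minimizer}
 P^*(\x)=\left(\frac{b-a}{2}\right)^n\frac1{2^{n-1}}\,
 T_n\left(-1+2\,\frac{\langle\bv,\x\rangle-a}{b-a}\right).
\end{equation}
\end{thm}

\begin{proof}
Put $c=(a+b)/2$ and $r=(b-a)/2$. For $P\in\Pi_n^*$, the polynomial
$p(t)=P((c+rt)\one)$ lies in $\Pi_n$ and has $\ell(p)=r^n$, since each monomial
of degree $k$ becomes $(c+rt)^k$. Condition (1) of Definition~\ref{def:dd} and
Lemma~\ref{lem:square} give
\[
 \|P\|_\Omega\ge\|p\|_{[-1,1]}\ge2^{1-n}r^n .
\]
On the other hand, $P^*(\x)=2^{1-n}r^n\,T_n((\langle\bv,\x\rangle-c)/r)$. By
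\eqref{eq:Tn}, its part of top degree is $\langle\bv,\x\rangle^n$, whose
coefficients add up to $\langle\bv,\one\rangle^n=1$. So $P^*\in\Pi_n^*$. By
condition (2), the argument of $T_n$ lies in $[-1,1]$ for $\x\in\Omega$, whence
$\|P^*\|_\Omega\le2^{1-n}r^n$.
\end{proof}

\begin{rem}\label{rem:degenerate}
If $a=b$, one reads \eqref{eq:minimizer} as its limit
$(\langle\bv,\x\rangle-a)^n$. This polynomial belongs to $\Pi_n^*$ and vanishes
on $\Omega$, so the theorem holds in this case too.
\end{rem}

\begin{exam}
For the ball of Example~\ref{ex:ball}, the minimal norm \eqref{eq:value} is
$2^{1-n}d^{-n/2}$, and it is attained by
$2^{1-n}d^{-n/2}\,T_n\bigl((x_1+\cdots+x_d)/\sqrt d\bigr)$.
\end{exam}

\section{Conclusion and discussion}\label{sec:conclusion}

The proof is complete at this point, and we end by comparing it with the known
ones. With its citation written out, the lower bound in \cite{DFJKLX} goes as
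follows. One starts from the candidate $T_n$, and finds its extremal points
$\cos(j\pi/n)$ and its signs there. One then subtracts a supposedly better
competitor, applies the intermediate value theorem on each of the $n$ intervals
between these points, and counts the resulting zeros against the degree of the
difference. The other short proofs known to us replace some of these steps by
other tools. One may use Lagrange interpolation at the same points, after
determining the signs of the weights. One may expand $p(\cos\theta)$ in
exponentials and average over roots of unity, in the manner of Visser \cite{V45}.
Or one may apply Rouch\'e's theorem to $z^np((z+z^{-1})/2)$.

Each of these arguments needs the extremal points of $T_n$ or a passage to the
unit circle. Lemma~\ref{lem:square} needs neither. Its only estimate is that
$u^2+w^2-1\in[-1,1]$ for $u,w\in[-1,1]$, and it involves two values of $p$ at a
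time, whatever the degree. The sharp constant does not have to be guessed: it
appears as the positive root of $2K^2=2^nK$. The classical proofs are short as
well, so the saving lies more in ingredients than in lines. The one general fact
we use is the compactness of a finite-dimensional unit ball, which carries no
information about the constant.

The reason that nothing is lost in \eqref{eq:square} is that $T_n$ is a fixed
point of the map $p\mapsto q$. Indeed, $T_n(-t)=\pm T_n(t)$, and
$2T_n(t)^2-1=T_{2n}(t)=T_n(2t^2-1)$. This explains the choice of the identity,
but the proof does not use it.

Since the argument uses so little about the interval, it also applies where no
candidate minimizer is at hand. Let $E\subset\RR$ be infinite and compact, and
suppose that for each $s\in E$ both roots of $t^2-\lambda=s$ lie in $E$. For
$\lambda>2$, the Julia set of $t^2-\lambda$ is a Cantor set of this kind.
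Replacing $[-1,1]$ by $E$ in the definition of $B$, and $2t^2-1$ by $t^2-\lambda$
in \eqref{eq:square}, gives $2K^2\le K$. Hence every nonconstant real monic
polynomial has norm at least $2$ on $E$. For the Julia set, this is a case of an
inequality of Schiefermayr \cite{Sch}, obtained here without logarithmic
capacity.

Finally, because it avoids extremal points, the argument does not produce the
optimal signature for the dual problem. That is a separate result
\cite[Theorem 4.8]{DFJKLX}, which Theorem~\ref{thm:main} neither asserts nor
needs.

\end{document}
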